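# VACUOUS OPTIMALITY CONDITIONS FOR DISCRETE SYSTEMS AND THE RADON–NIKODÝM PROPERTY OF THE BIDUAL

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $X$ be a real Banach space, $g$ a Lipschitz function on $X$, and $F_0,\dots,F_{N-1}$ Lipschitz set-valued maps from $X$ to $X$ with nonempty closed convex values. We consider the problem

$$\min\{g(x_N):\ x_{k+1}\in F_k(x_k),\ k=0,\dots,N-1\}.\tag{P}$$

Call a necessary condition *vacuous* for (P) if all trajectories satisfy it although none is a local solution. We shall determine the spaces in which this can happen to conditions expressed through derivatives of the data.

In finite dimensions, Sach [1, Theorem 3.1] obtained multipliers for an arbitrary nondegenerate choice of convex derivatives of the $F_k$. In Banach spaces he treated one choice, the Clarke tangent cone [1, Theorem 5.1]. Much of the later theory uses limiting normals in Asplund spaces; see [2] and, for recent work, [3].

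Clarke's conditions can be vacuous even on the line. Take $F_0(x)=\{x\}$ and $g(x)=\int_0^x1_A$, where $A$ and its complement have positive measure in every interval. Borwein, Moors and Wang [4, 5] showed that such large subdifferentials are typical, for Clarke's construction and for smaller ones. These examples do not affect conditions that admit arbitrary derivatives, because a Lipschitz function is differentiable almost everywhere on each line. One may therefore hope to remove the defect by admitting all derivatives in Banach spaces too.

We show that this succeeds exactly when the **bidual** $X^{**}$ has the Radon–Nikodým property (RNP).

- If $X^{**}$ fails the RNP, there is a system with linear cost in which every trajectory can be improved at a fixed linear rate, yet has multipliers for all derivatives. Indeed, no necessary condition valid for all Lipschitz systems rejects any of its trajectories, if it uses the cost only through its value and directional derivatives at the endpoint.
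- If $X^{**}$ has the RNP, every trajectory that is not a local solution is a limit of trajectories rejected by some choice of derivatives, degenerate choices being allowed.

The second assertion rests on a selection theorem: if $X^{**}$ has the RNP, a Lipschitz map from a compact interval to the nonempty closed convex subsets of $X$ has an absolutely continuous selection. The earlier theorems of this kind that we know assume compact values [6, 7] or rely on weak compactness or Hilbert structure [8]. Here the approximate selections may have no cluster point in $X$.

Section 1 contains the definitions and the optimality conditions. The example is built in Section 2. The main result is stated in Section 3 and proved in Section 4, using the selection theorem, whose proof occupies Section 5.

## § 1. DERIVATIVES AND EXTREMALS

By a *Lipschitz system* we mean the data of (P), with a common Lipschitz constant $L\ge1$. For the $F_k$ this refers to the Hausdorff distance. For $z=(x_0,\dots,x_N)$ put $\|z\|=\max_k\|x_k\|$. We regard $X$ as a subspace of $X^{**}$.

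**DEFINITION 1.1.** *Let $T:X\to2^Y$ be Lipschitz with nonempty values, and let $y\in T(x)$. A pair $(u,v)$ is* tangent *to $T$ at $(x,y)$ if*

$$d\big(y+\varepsilon v,\,T(x+\varepsilon u)\big)=o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*A* derivative *of $T$ at $(x,y)$ is a map $D$ whose graph is a nonempty convex set of tangent pairs. Its* adjoint *is*

$$D^*(y^*)=\{x^*:\ \langle x^*,u\rangle\le\langle y^*,v\rangle\ \text{ for all }(u,v)\in\operatorname{graph}D\}.$$

*An* epi-derivative *of $g$ at $x$ is a derivative of $x'\mapsto[g(x'),\infty)$ at $(x,g(x))$.*

For Lipschitz data these are the notions of [1, § 1]. The Clarke tangent cone defines a derivative [1, Proposition 2.2]. Every tangent pair belongs to the Bouligand cone of $\operatorname{graph}T$, which is the graph of Aubin's *contingent derivative*. We define the adjoint of the latter by the same formula.

**DEFINITION 1.2.** *A trajectory $z$ is an* extremal *if, for all derivatives $D_k$ of $F_k$ at $(x_k,x_{k+1})$ and every epi-derivative $D_g$ of $g$ at $x_N$, there are $x_0^*,\dots,x_N^*\in X^*$ such that, for $0\le k<N$,*

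$$x_0^*=0,\qquad x_k^*\in D_k^*(x_{k+1}^*),\qquad x_N^*\in D_g^*(1),\tag{1.1}$$

$$\langle x_{k+1}^*,x_{k+1}\rangle=\min_{y\in F_k(x_k)}\langle x_{k+1}^*,y\rangle.\tag{1.2}$$

These are conditions (3.4)–(3.7) of [1]. The penalization idea of [1, § 5] shows that they require no nondegeneracy assumption.

**PROPOSITION 1.1.** *In any Banach space, every local solution of a Lipschitz system is an extremal.*

*Proof.* Let $K_k$ be the convex cone generated by $\operatorname{graph}D_k$ and $\{0\}\times(F_k(x_k)-x_{k+1})$. It consists of tangent pairs. Indeed, let $(u,v)$ be tangent, $a\in F_k(x_k)$ and $\beta\ge0$. The convex set $F_k(x_k+\varepsilon u)$ contains points $x_{k+1}+\varepsilon v+o(\varepsilon)$ and $a+O(\varepsilon)$. Combining them with weights $1-\beta\varepsilon$ and $\beta\varepsilon$ shows that $(u,v+\beta(a-x_{k+1}))$ is tangent.

Let $K_g$ be the cone, with the origin included, generated by $\operatorname{graph}D_g$. Take $(u_k,v_k)\in K_k$ and $(u_N,\mu)\in K_g$. Starting from $x_0(\varepsilon)=x_0+\varepsilon u_0$, we can choose a trajectory for which $r_k=\|x_k(\varepsilon)-x_k-\varepsilon u_k\|$ satisfies

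$$r_{k+1}\le Lr_k+\varepsilon\|v_k-u_{k+1}\|+o(\varepsilon).$$

Local optimality gives $\mu+L^N\sum_k\|v_k-u_{k+1}\|\ge0$.

Thus the convex cone of all points $((v_k-u_{k+1})_k,\mu)$ misses the open convex cone $\{(y,\mu):\mu+L^N\sum\|y_k\|<0\}$, which contains $(0,-1)$. Separation gives $x_1^*,\dots,x_N^*$ with

$$\mu+\sum_k\langle x_{k+1}^*,v_k-u_{k+1}\rangle\ge0.$$

Put $x_0^*=0$. Varying one pair while the others are zero yields (1.1) and (1.2). Q.E.D.

We shall use the following known facts about a Banach space $Y$. All function spaces are Bochner spaces on $[0,1]$.

**(R1)** If $Y$ has the RNP, so do its closed subspaces and $L^2(Y)$. Every absolutely continuous curve in $Y$ is then differentiable almost everywhere and is the integral of its derivative [9, Chapter 5], [10].

**(R2)** If $Y^*$ has the RNP, then $L^2(Y)^*=L^2(Y^*)$ [10, Chapter IV]. Moreover, every nonempty bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter [11].

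**(R3)** If $Y^*$ fails the RNP, there are nonempty subsets $\Delta_\sigma$ of its unit sphere and vectors $y_\sigma\in Y$, indexed by the finite binary words, such that $\Delta_\sigma$ is the disjoint union of $\Delta_{\sigma0}$ and $\Delta_{\sigma1}$, $\|y_\sigma\|\le2$, and

$$\sum_\sigma\ \sup_{\xi\in\Delta_\varnothing}\big|\langle\xi,y_\sigma\rangle-1_{\Delta_\sigma}(\xi)\big|<1.\tag{1.3}$$

Fact (R3) is Stegall's theorem [12, Theorem 1], applied to a separable subspace of $Y$ with nonseparable dual and followed by Hahn–Banach extension.

## § 2. A MAP WITH FEW DERIVATIVES

It is a familiar observation that a quotient map from $\ell_1$ onto a space without the RNP cannot lift all Lipschitz curves. We produce a similar obstruction whenever $X^{**}$ fails the RNP. The alternating choice of vectors and functionals follows James [13].

Let $\mathcal D$ be the set of dyadic intervals $[j2^{-n},(j+1)2^{-n})\subset[0,1)$, and call $n$ the *level*. Let $h_I$ equal $1$ on the left half $I^-$ of $I$, $-1$ on the right half $I^+$, and $0$ elsewhere. Add an index $\circ$ with $h_\circ=1$, and put $\mathcal D'=\mathcal D\cup\{\circ\}$. All these functions are extended to $\mathbb R$ with period one.

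**LEMMA 2.1.** *If $X^{**}$ fails the RNP, there are $\varphi_I\in X^*$ $(I\in\mathcal D')$ and $e_J\in X$ $(J\in\mathcal D)$ with $\|\varphi_\circ\|\le2$, $\|\varphi_I\|\le5$, $\|e_J\|\le3$ and*

$$\varphi_I(e_J)=\frac1{|J|}\int_Jh_I\qquad\text{for all }I,J.\tag{2.1}$$

*If $X$ is separable, we can also arrange that $\varphi_I\to0$ weak\* as $|I|\to0$.*

*Proof.* Apply (R3) to $Y=X^*$. Fix $\varepsilon_I>0$ with $\sum_{I\in\mathcal D'}\varepsilon_I\le1/2$. We shall assign to each $I\in\mathcal D$ a word $\sigma(I)$, in such a way that $\sigma(I^-)$ and $\sigma(I^+)$ are incomparable extensions of $\sigma(I)$. Write

$$\Delta_I=\Delta_{\sigma(I)},\qquad \tilde h_\circ=1_{\Delta_{[0,1)}},\qquad \tilde h_I=1_{\Delta_{I^-}}-1_{\Delta_{I^+}}.$$

We shall maintain the estimate

$$|\langle\xi,\varphi_I\rangle-\tilde h_I(\xi)|\le\varepsilon_I\qquad(\xi\in\Delta_\varnothing).\tag{2.2}$$

To begin, assign to $[0,1)$ a word $\sigma$ whose term in (1.3) is at most $\varepsilon_\circ$, and put $\varphi_\circ=y_\sigma$.

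Suppose that the words are defined up to level $n$, and the functionals and vectors below level $n$. Let $H=\sum a_Ih_I$, the sum running over $\circ$ and the levels below $n$. Orthogonality gives $|a_I|\le\|H\|_\infty$. On an interval $J$ of level $n$, the function $H$ has the constant value $\sum a_I\tilde h_I(\xi)$, where $\xi$ is any point of $\Delta_J$. Hence (2.2) gives

$$\|H\|_\infty\le\Big\|\sum a_I\varphi_I\Big\|+\tfrac12\|H\|_\infty .$$

In particular,

$$\Big|\sum a_I\frac1{|J|}\int_Jh_I\Big|\le2\Big\|\sum a_I\varphi_I\Big\|$$

for all coefficients $a_I$. By Helly's theorem on finite systems of linear equations, there is $e_J$ of norm at most $3$ satisfying (2.1) for these indices $I$.

Let $M$ be the span of the $e_J$ of levels at most $n$. If $X$ is separable, include in $M$ the first $n$ terms of a fixed dense sequence. For $I$ of level $n$, consider the pairwise incomparable words $\sigma(I)0^k1$. Their terms in (1.3) tend to zero, and $M$ is finite-dimensional. So two of them, $\sigma$ and $\sigma'$, have terms at most $\varepsilon_I/3$ and satisfy $\|(y_\sigma-y_{\sigma'})|_M\|\le\varepsilon_I/3$.

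Assign these words to $I^-$ and $I^+$. Obtain $\varphi_I$ by subtracting from $y_\sigma-y_{\sigma'}$ a norm-preserving extension of its restriction to $M$. Then (2.2) holds, $\|\varphi_I\|\le5$, and $\varphi_I$ vanishes on $M$. This gives (2.1) for $|J|\ge|I|$, where its right side is zero, and it also gives the last assertion. Q.E.D.

**LEMMA 2.2.** *If $0<t-s\le1/8$, there is $I\in\mathcal D$ with $|I|\le8(t-s)$ and $\big|\int_s^th_I\big|\ge(t-s)/2$.*

*Proof.* We work modulo one. Choose $n$ with $2(t-s)\le2^{-n}<4(t-s)$. If $(s,t)$ contains no multiple of $2^{-n}$, it lies in one half of an interval of level $n-1$, and we take that interval. Otherwise such a multiple divides $(s,t)$ into two parts. The longer part lies in one half of an interval $I$ of level $n$, and the other lies outside $I$. Q.E.D.

**PROPOSITION 2.1.** *If $X^{**}$ fails the RNP, there are $\ell\in X^*$, a vector $e$ with $\|e\|\le3$ and $\ell(e)=1$, and a map $G:\mathbb R\to2^X$ with nonempty bounded closed convex values, such that:*

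1. *$\ell=t$ on $G(t)$;*
2. *for $y\in G(s)$ and $t\in\mathbb R$, there is $y'\in G(t)$ with $\|y'-y\|\le27|t-s|$;*
3. *for every $y$ in $R=\bigcup_tG(t)$ and every $v\in X$,*

$$|\ell(v)|\le22\liminf_{\varepsilon\downarrow0}\frac{d(y+\varepsilon v,R)}{\varepsilon}.\tag{2.3}$$

*Proof.* Put $\ell=\varphi_\circ$ and $e=e_{[0,1)}$, and let $X_0$ be the closed span of the $e_J$. By (2.1), $\varphi_I\to0$ pointwise on $X_0$ as $|I|\to0$. Define

$$G_0(t)=\Big\{y\in X_0:\ \varphi_I(y)=\int_0^th_I\ \text{ for all }I\in\mathcal D'\Big\},$$

$$G(t)=\{y\in G_0(t):\ \|y-te\|\le6\}.$$

Property 1 is the equation with index $\circ$.

Up to a countable set, an interval $(s,t)$ is a disjoint union of integer translates of intervals $J_i\in\mathcal D$. By (2.1), translation by $\sum_i|J_i|e_{J_i}$ carries $G_0(s)$ onto $G_0(t)$. This vector has norm at most $3(t-s)$. Hence the sets $C(t)=G_0(t)-te$ are translates of each other by vectors of norm at most $6|t-s|$. They contain $0$ when $t$ is an integer, so each $C(t)$ contains a point $c$ with $\|c\|\le3$. In particular $G(t)\ne\varnothing$.

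Let $a\in C(s)$ with $\|a\|\le6$, and put $r=6|t-s|$. Choose $b\in C(t)$ with $\|b-a\|\le r$. The point $(3b+rc)/(3+r)$ of $C(t)$ has norm at most $6$ and lies within $4r$ of $a$. Since $\|(t-s)e\|\le3|t-s|$, property 2 follows.

To prove (2.3), let $\delta$ exceed the lower limit. There are $\varepsilon_n\downarrow0$ and $v_n$ with $y+\varepsilon_nv_n\in R$ and $\|v_n-v\|<\delta$. Then $v_n\in X_0$. With $t=\ell(y)$ and $t_n=t+\varepsilon_n\ell(v_n)$, we have $t_n\to t$ and

$$\varepsilon_n\varphi_I(v_n)=\int_t^{t_n}h_I .$$

For large $n$, Lemma 2.2 gives intervals $I_n$ with $|I_n|\to0$ and $|\ell(v_n)|\le2|\varphi_{I_n}(v_n)|$. (If $t_n=t$, any interval of level $n$ will do.) Now

$$|\varphi_{I_n}(v_n)|\le|\varphi_{I_n}(v_1)|+5\|v_n-v_1\|\le o(1)+10\delta.$$

Thus $\limsup|\ell(v_n)|\le20\delta$, and $|\ell(v)|\le22\delta$. Q.E.D.

## § 3. THE DICHOTOMY FOR DISCRETE SYSTEMS

We can now state the main result.

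**THEOREM 3.1.** *Let $X$ be a real Banach space.*

**1.** *Suppose that $X^{**}$ fails the RNP. Then there are $\ell\in X^*$ and a Lipschitz map $F:X\to2^X$ with nonempty bounded closed convex values such that, for every $N\ge1$, each trajectory $z$ of the system $F_k=F$, $g=\ell$ has the following properties.*

- (a) *For every $r>0$, some trajectory within distance $27r$ of $z$ has cost $g(x_N)-r$.*
- (b) *$z$ is an extremal. The multipliers $x_0^*=0$, $x_1^*=\dots=x_N^*=\ell$ serve for all choices of derivatives, and also for the contingent derivatives.*
- (c) *$z$ is a global solution for another Lipschitz cost $\tilde g$, which has the same value and the same Gâteaux derivative as $g$ at $x_N$.*

**2.** *Suppose that $X^{**}$ has the RNP. If $z,z'$ are trajectories of a Lipschitz system and $g(x_N')<g(x_N)$, then some trajectory within distance $2(2+8L)^N\|z-z'\|$ of $z$ is not an extremal.*

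Property (c) limits every possible strengthening of the conditions. Suppose a necessary condition is valid for all Lipschitz systems and uses $g$ only through its value and directional derivatives at $x_N$. It must accept $z$ for $\tilde g$, and hence for $g$, whatever information about the $F_k$ it uses. We make no such claim for conditions that exploit the Fréchet differentiability of $g$.

Part 2 will be deduced from the next theorem.

**THEOREM 3.2.** *Suppose that $X^{**}$ has the RNP. Let $G:[0,1]\to2^X$ have nonempty closed convex values and satisfy, for some $L\ge0$,*

$$d(x,G(t))\le L(t-s)\qquad(s<t,\ x\in G(s)).\tag{3.1}$$

*For every $x_0\in G(0)$ and $\varepsilon>0$, there is an absolutely continuous selection $y$ of $G$ with $y(0)=x_0$ and $\int_0^1\|\dot y\|\le L+\varepsilon$.*

**COROLLARY 3.1.** *The following are equivalent.*

1. *$X^{**}$ has the RNP.*
2. *For every Lipschitz system on $X$, the set of extremals and the set of local solutions have the same interior in the space of trajectories.*
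3. *Every Lipschitz map from $[0,1]$ to the nonempty bounded closed convex subsets of $X$ has a selection that is differentiable at one point at least.*

*Example 3.1.* Part 1 of Theorem 3.1 applies to every space containing $c_0$ or $\ell_1$. Part 2 applies to reflexive spaces and to the James space. It also applies to the James tree space $JT$, whose bidual is the direct sum of the separable dual space $JT$ and a Hilbert space [14]. Since $c_0$ is Asplund and $JT$ is not, the Asplund property is neither sufficient nor necessary in Corollary 3.1. The space $\ell_1$ shows that the RNP of $X$ is not sufficient.

*Remark 3.1.* If the $F_k$ have weakly compact values, the RNP of $X$ is enough for part 2. The Euler polygons in the proof of Lemma 5.1 then give Lipschitz selections in $X$, and these can replace Theorem 3.2. The example in $\ell_1$ therefore has no single-valued counterpart.

*Remark 3.2.* We do not know whether the selection in Theorem 3.2 can always be taken Lipschitz.

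## § 4. PROOF OF THEOREM 3.1

*Proof of part 1.* With the objects of Proposition 2.1, put $F(x)=G(\ell(x))$. Along a trajectory, $\ell(x_k)$ has a constant value $t$. Replace $x_0$ by $x_0-re$, and each later $x_k$ by a point of $G(t-r)$ within distance $27r$. This proves (a).

Let $(u,v)$ belong to the Bouligand cone of $\operatorname{graph}F$ at $(x,y)$. Then $\ell(u)=\ell(v)$. Also $v$ belongs to the Bouligand cone of $R$ at $y$, so (2.3) gives $\ell(v)=0$. Thus the adjoint of the contingent derivative, evaluated at $\ell$, contains both $0$ and $\ell$. The same follows for every derivative. Since $g$ is linear, $\ell\in D_g^*(1)$ for every epi-derivative. Finally, (1.2) holds because $\ell$ is constant on each $F(x)$. This proves (b).

For (c), define the Lipschitz function

$$\tilde g(y)=\ell(y)+\max\{0,\ |\ell(y-x_N)|-22\,d(y,R)\}.$$

By (2.3), the added term has directional derivative zero at $x_N$ in every direction. Every trajectory ends in $R$, and there

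$$\tilde g(y)=\ell(y)+|\ell(y-x_N)|\ge\ell(x_N)=\tilde g(x_N).$$

Q.E.D.

*Remark 4.1.* If $X$ is separable, the same multipliers also satisfy Mordukhovich's adjoint inclusions with the limiting normal cone [2]. Let $(x,y)\in\operatorname{graph}F$ with $t=\ell(x)$ not a dyadic rational, and let $I$ contain $t$ modulo one. The functionals $(\ell,-\ell)$ and $(0,h_I(t)\varphi_I-\ell)$ are constant on the graph near $(x,y)$, so they are Fréchet normals. Such points are dense in the graph, and $\varphi_I\to0$ weak\*. Hence $(\ell,-\ell)$ and $(0,-\ell)$ are limiting normals at every point.

*Proof of part 2.* Put $r=\|z-z'\|$. We construct absolutely continuous curves $\gamma_k:[0,1]\to X$ from $x_k$ to $x_k'$, of lengths $l_k$, such that $\gamma_{k+1}(s)\in F_k(\gamma_k(s))$. Let $\gamma_0$ be the straight segment. Given $\gamma_k$, set

$$\theta(s)=\frac{rs+\int_0^s\|\dot\gamma_k\|}{r+l_k}.$$

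This is an increasing absolutely continuous homeomorphism of $[0,1]$, and $G=F_k\circ\gamma_k\circ\theta^{-1}$ is $L(r+l_k)$-Lipschitz.

Apply Theorem 3.2 forwards and backwards in time. We get selections $a,b$ of $G$ with $a(0)=x_{k+1}$ and $b(1)=x_{k+1}'$, each of length at most $M=2L(r+l_k)$. Since $\|a-b\|\le r+2M$, the selection $c(t)=(1-t)a(t)+tb(t)$ has length at most $r+4M$. Put $\gamma_{k+1}=c\circ\theta$, which is absolutely continuous because $\theta$ is monotone. Then

$$r+l_{k+1}\le(2+8L)(r+l_k),\qquad r+l_0\le2r.$$

All the trajectories $(\gamma_k(s))_k$ therefore lie within the stated distance of $z$.

The function $g\circ\gamma_N$ is absolutely continuous and is smaller at $1$ than at $0$. By (R1), there is $s\in(0,1)$ at which all $u_k=\dot\gamma_k(s)$ exist and $g\circ\gamma_N$ has a derivative $\mu<0$. Since the data are Lipschitz, $(u_k,u_{k+1})$ is tangent to $F_k$ at $(\gamma_k(s),\gamma_{k+1}(s))$. Likewise $(u_N,\mu)$ is tangent to the epigraphical map of $g$.

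The rays through these pairs are graphs of derivatives. For this choice, (1.1) would give

$$0=\langle x_0^*,u_0\rangle\le\langle x_1^*,u_1\rangle\le\dots\le\langle x_N^*,u_N\rangle\le\mu<0.$$

Hence $(\gamma_k(s))_k$ is not an extremal. Q.E.D.

*Proof of Corollary 3.1.* Assume 1. By part 2 of Theorem 3.1, an interior point of the set of extremals is a local solution. With Proposition 1.1 this gives 2, while Theorem 3.2 and (R1) give 3.

If 1 fails, part 1 of Theorem 3.1 contradicts 2. Also, a derivative $v$ of a selection of the map in Proposition 2.1 would satisfy $\ell(v)=1$, whereas (2.3) forces $\ell(v)=0$. So 3 fails. Q.E.D.

## § 5. SELECTIONS WHEN THE BIDUAL HAS THE RADON–NIKODÝM PROPERTY

It remains to prove Theorem 3.2. Weak\* compactness supplies selections with values in $X^{**}$. We shall restart them from points of $X$ at short intervals and interpolate between the restarts, so that their velocities nearly cancel modulo $X$.

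After increasing $L$ slightly, we may assume that for $s<t$ each $x\in G(s)$ is within $L(t-s)$ of some point of $G(t)$. As (3.1) is one-sided, we may also replace $G(0)$ by $\{x_0\}$. Let $\overline G(t)$ be the weak\* closure of $G(t)$ in $X^{**}$. By the separation theorem,

$$d(x,\overline G(t))=d(x,G(t))\qquad(x\in X).\tag{5.1}$$

Let $\mathcal L_s$ be the set of $L$-Lipschitz selections of $\overline G$ on $[s,1]$, with the topology of pointwise weak\* convergence. In this topology, the $L$-Lipschitz maps $[s,1]\to X^{**}$ with a prescribed initial value form a compact set.

**LEMMA 5.1.** *There are nonempty sets $\mathcal G_s\subset\mathcal L_s$, $0\le s\le1$, such that restriction maps $\mathcal G_s$ into $\mathcal G_r$ for $s\le r$, and the elements $f$ with $f(s)\in X$ are dense in $\mathcal G_s$.*

*Proof.* Call a subset of $\mathcal L_s$ *full* if it is closed and every point of $G(s)$ is the initial value of one of its elements. Call a family $(\mathcal G_s)$ of full sets *coherent* if, for $s\le r$:

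- restriction maps $\mathcal G_s$ into $\mathcal G_r$;
- the preimage in $\mathcal G_s$ of every full subset of $\mathcal G_r$ is full.

The family $(\mathcal L_s)$ is coherent. To see this, let $\mathcal H\subset\mathcal L_r$ be full, $s<r$ and $x\in G(s)$. Divide $[s,r]$ into $n$ equal parts and form an $L$-Lipschitz Euler polygon from $x$, with vertices in the corresponding values of $G$. At time $t$ it is within $2L/n$ of $G(t)$. Continue it on $[r,1]$ by an element of $\mathcal H$. A cluster point as $n\to\infty$ lies in $\mathcal L_s$, starts at $x$, and has its restriction in $\mathcal H$. Taking $r=1$ shows also that each $\mathcal L_s$ is full.

By compactness, the intersection of a chain of coherent families is coherent. Zorn's lemma gives a minimal coherent family $(\mathcal G_s)$.

Fix $r$, and let $\mathcal H$ be the closure of $\{f\in\mathcal G_r:f(r)\in X\}$. It is full. Let $\mathcal G_s'$ be the preimage of $\mathcal H$ in $\mathcal G_s$ for $s\le r$, and put $\mathcal G_s'=\mathcal G_s$ for $s>r$. These sets are full and compatible with restriction.

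To check the preimage condition, let $s\le r'$ and let $\mathcal K\subset\mathcal G_{r'}'$ be full. If $s>r$ or $r'\le r$, its preimages in $\mathcal G_s'$ and $\mathcal G_s$ coincide. Suppose $s\le r<r'$. The preimage $\mathcal K_1$ of $\mathcal K$ in $\mathcal G_r$ is full. So is $\mathcal K_1\cap\mathcal H$, because $\mathcal H$ contains all elements of $\mathcal G_r$ starting in $X$. The preimage of this intersection in $\mathcal G_s$ is full, and it equals the preimage of $\mathcal K$ in $\mathcal G_s'$.

Thus $(\mathcal G_s')$ is coherent, and minimality gives $\mathcal H=\mathcal G_r$. Q.E.D.

**DEFINITION 5.1.** *A* mixture *is a finite family $m=(\lambda_i,f_i)$, where $f_i\in\mathcal G_{s_i}$ and the $\lambda_i$ are nonnegative Lipschitz functions on $[0,1]$ with $\sum\lambda_i=1$ and $\lambda_i=0$ on $[0,s_i)$. We put*

$$p_m=\sum\lambda_if_i,\qquad w_m=\sum\lambda_i\dot f_i,\qquad\rho_m=\sum\dot\lambda_if_i,$$

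*each term being zero before time $s_i$.*

The derivatives exist by (R1). The map $p_m$ is a Lipschitz selection of $\overline G$, and

$$p_m(0)=x_0,\qquad\dot p_m=w_m+\rho_m,\qquad\|w_m(t)\|\le L\ \text{ a.e.}$$

Put $E=L^1(X)\subset L^1(X^{**})$, and let $q:X^{**}\to X^{**}/X$ be the quotient map. Approximation by simple functions gives

$$d(v,E)=\|qv\|_1\qquad(v\in L^1(X^{**})).\tag{5.2}$$

Every $\Lambda\in E^*$ has a natural extension to $L^1(X^{**})$. For scalar $\beta\in L^1$, define $\Lambda_\beta\in X^*$ by $\Lambda_\beta(x)=\Lambda(\beta x)$, and set

$$\Lambda(\beta\xi)=\langle\xi,\Lambda_\beta\rangle\qquad(\xi\in X^{**}).\tag{5.3}$$

On simple functions this defines a linear functional of the same norm, which extends by continuity.

Give the set $\mathcal M$ of mixtures the weakest topology for which:

- $m\mapsto w_m$ is continuous into $L^2(X^{**})=L^2(X^*)^*$ with its weak\* topology;
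- $m\mapsto\Lambda(\rho_m)$ is continuous for every $\Lambda\in E^*$.

Call a mixture *$\varepsilon$-stable* if it has an open neighbourhood on which the values of $w$ form a set of $L^1$-diameter at most $\varepsilon$.

**LEMMA 5.2.** *For every $\varepsilon>0$, each nonempty open set $O\subset\mathcal M$ contains an $\varepsilon$-stable mixture $\tilde m$ with $d(\dot p_{\tilde m},E)<\varepsilon$.*

*Proof.* The set $w(O)$ is bounded in $L^2(X^*)^*$, and this dual space has the RNP. By (R2), we may shrink $O$ so that $w(O)$ has $L^2$-diameter, hence $L^1$-diameter, at most $\eta=\varepsilon/7$. All elements of $O$ are now $\varepsilon$-stable.

Fix $m=(\lambda_i,f_i)\in O$. Write $w=w_m$ and $K=\sum_i\operatorname{Lip}\lambda_i$. Let $\tau=1/n$, with $n$ to be chosen. For $0\le j\le n$, put $I_j=[(j-1)\tau,(j+1)\tau]\cap[0,1]$, and let $a_j$ be its left endpoint.

*Restarting.* Put $s_{ij}=\max(s_i,a_j)$. By Lemma 5.1, the restriction of $f_i$ to $[s_{ij},1]$ is the limit of a net of elements $f_{ij}\in\mathcal G_{s_{ij}}$ with $f_{ij}(s_{ij})\in X$. We index these finitely many nets by a common directed set.

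Let $\chi_j\ge0$ be Lipschitz functions vanishing outside $I_j$, with $\sum\chi_j\le1$. Denote by $m[\chi]$ the mixture consisting of the pairs

$$(\chi_j\lambda_i,\ f_{ij})\qquad\text{and}\qquad\Big(\big(1-\textstyle\sum_j\chi_j\big)\lambda_i,\ f_i\Big).$$

We claim that $m[\chi]\to m$ for fixed $\chi$. We have

$$w_{m[\chi]}-w_m=\sum_{i,j}\chi_j\lambda_i(\dot f_{ij}-\dot f_i),\qquad\rho_{m[\chi]}-\rho_m=\sum_{i,j}(\chi_j\lambda_i)'(f_{ij}-f_i).$$

The functions $\dot f_{ij}-\dot f_i$ are uniformly bounded, and their integrals over intervals tend weak\* to zero. Step functions are dense in $L^2(X^*)$, so the first difference tends weak\* to zero.

The functions $f_{ij}-f_i$ are $2L$-Lipschitz. They are therefore approximated, uniformly along the net, by step functions formed from their values on a fixed fine grid. These values tend weak\* to zero. By (5.3), every $\Lambda\in E^*$ tends to zero on the second difference. The claim follows.

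*Comparing velocities.* Choose Lipschitz functions $0\le\theta_j\le1$ that vanish outside $I_j$ and equal $1$ on $I_j$ except on a set of measure at most $\tau^2$. Let $\mu_j$ be the piecewise linear hat functions of the grid, so that $\sum\mu_j=1$. We use three families $\chi$: the $\theta_j$ with $j$ even, the $\theta_j$ with $j$ odd, and the $\mu_j$. In the first two, the remaining functions are zero. Fix the $f_{ij}$ so that all three mixtures lie in $O$.

On $I_j$ put

$$p_j=\sum_i\lambda_if_{ij},\qquad w_j=\sum_i\lambda_i\dot f_{ij}.$$

Intervals $I_j$ of the same parity have disjoint interiors. Comparing the first two mixtures with $m$, and using $\|w_j-w\|\le2L$ on the exceptional sets, we obtain

$$\sum_j\int_{I_j}\|w_j-w\|\le2\eta+4L\tau.\tag{5.4}$$

*Cancellation.* Put $W(t)=\int_0^tqw$, and define on $I_j$

$$b_j(t)=qp_j(t)-W(t)+W(a_j).$$

For each $i$, either $f_{ij}$ starts in $X$ at time $a_j$, or $\lambda_i(a_j)=0$. Hence $b_j(a_j)=0$. Moreover, $\|qf_{ij}\|\le2L\tau$ wherever it is defined on $I_j$, and

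$$\dot b_j=q(w_j-w)+\sum_i\dot\lambda_i\,qf_{ij}.$$

Since $\sum_j|I_j|=2$, (5.4) yields

$$\sum_j\int_{I_j}\|\dot b_j\|\le2\eta+4L(1+K)\tau.\tag{5.5}$$

For $\tilde m=m[\mu]$ we have

$$qp_{\tilde m}=W-\sum_j\mu_jW(a_j)+\sum_j\mu_jb_j.$$

On each grid cell, the derivative of $\sum_j\mu_jW(a_j)$ is the mean of $qw$ over the preceding cell, and on the first cell it is zero. Denote this step function by $S_\tau(qw)$. The operators $S_\tau$ are contractions of $L^1(X^{**}/X)$. They converge to the identity on continuous functions, and hence on the whole space.

Since $b_j(a_j)=0$ and $\int|\dot\mu_j|\le2$, we have $\|(\mu_jb_j)'\|_1\le3\int_{I_j}\|\dot b_j\|$. Thus (5.5) gives

$$\|q\dot p_{\tilde m}\|_1\le\|qw-S_\tau(qw)\|_1+6\eta+12L(1+K)\tau.$$

The right side does not depend on the chosen $f_{ij}$, and it is less than $7\eta=\varepsilon$ for large $n$. Now apply (5.2). Q.E.D.

**PROOF OF THEOREM 3.2.** Let $A_\varepsilon$ be the convex hull of

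$$\{u\in E:\ \|u-\dot p_m\|_1<\varepsilon\ \text{ for some }\varepsilon\text{-stable mixture }m\}.\tag{5.6}$$

It is nonempty by Lemma 5.2. By (5.1) and the convexity of $G(t)$,

$$d\Big(x_0+\int_0^tu,\ G(t)\Big)\le\varepsilon\qquad(u\in A_\varepsilon,\ 0\le t\le1).\tag{5.7}$$

We shall prove that

$$d(u,A_\delta)\le3\varepsilon\quad(u\in A_\varepsilon,\ 0<\delta\le\varepsilon),\qquad d(0,A_\delta)\le L+\delta.\tag{5.8}$$

Both estimates use the formula

$$d(u,A)=\sup_{\|\Lambda\|\le1}\ \inf_{v\in A}\Lambda(v-u),$$

valid for nonempty convex $A\subset E$.

For the first estimate, convexity allows us to assume that $u$ belongs to (5.6). Let $m$ be a corresponding mixture and $O$ a neighbourhood witnessing its stability. Fix $\|\Lambda\|\le1$ and $\kappa>0$. Apply Lemma 5.2 to the nonempty open set

$$\{m'\in O:\ |\Lambda(\rho_{m'}-\rho_m)|<\kappa\}.$$

We obtain $m'$ in this set and $v\in A_\delta$ with $\|v-\dot p_{m'}\|_1<\delta$. Then

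$$\begin{aligned}\Lambda(v-u)&\le\|v-\dot p_{m'}\|_1+\|w_{m'}-w_m\|_1+|\Lambda(\rho_{m'}-\rho_m)|+\|\dot p_m-u\|_1\\&\le\delta+2\varepsilon+\kappa.\end{aligned}$$

This proves the first estimate.

For the second, the open set $\{m':|\Lambda(\rho_{m'})|<\kappa\}$ contains every one-term mixture $(1,f)$ with $f\in\mathcal G_0$. Applying Lemma 5.2 to it and using $\|w_{m'}\|_1\le L$, we obtain $v\in A_\delta$ with $\Lambda(v)\le L+\delta+\kappa$. This proves (5.8).

Finally, put $\varepsilon_n=2^{-n}\varepsilon$. By (5.8), we can choose successively $u_n\in A_{\varepsilon_n}$ with

$$\|u_1\|_1\le L+\varepsilon,\qquad\|u_{n+1}-u_n\|_1\le4\varepsilon_n.$$

The sequence converges in $E$ to some $u$ with $\|u\|_1\le L+5\varepsilon$. By (5.7) and the closedness of the values, $y(t)=x_0+\int_0^tu$ is a selection of $G$. Both $\varepsilon$ and the initial increase of $L$ can be taken arbitrarily small, so the theorem follows. Q.E.D.
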